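# Exact and Second-Order Bounds for On-line Learning of Smooth Functions of a Single Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F_q$ consist of the absolutely continuous $f:[0,1]\to\mathbf R$ with $\|f'\|_q\le1$, and let $\mathrm{opt}(F_q,m)$ be the minimax total absolute error over $m$ on-line predictions. Long proved that $\mathrm{opt}(F_q,m)=\Theta(\sqrt{\log m})$ for $q\ge2$, and found $\mathrm{opt}(F_2,m)$ up to an additive constant. We determine $\mathrm{opt}(F_2,m)$ exactly for every $m$. For every $q\in(1,\infty]$, we determine $\mathrm{opt}(F_q,m)$ up to an additive $O(1/\sqrt{\log m})$. For finite $q$ the answer is $\frac12\|Z\|_{q/(q-1)}\sqrt{\log_2m}$, where $Z$ is standard normal. For Lipschitz functions a second term appears, and the answer is $\sqrt{(\log_2m+\frac12\log_2\log_2m)/(2\pi)}$.

## 1 Introduction

This paper concerns the error that an on-line learner must incur when all it knows about its target is a bound on a norm of the derivative.

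The model is that of Kimber and Long [8] and Long [9]. A function $f$ is chosen from a known class $F$. In each trial $t=0,1,\dots,m$, the learner

- is shown a point $x_t\in[0,1]$,
- commits to a guess $\hat y_t$, and
- is told $f(x_t)$.

Trial 0 is free. The least bound on $\sum_{t=1}^m|\hat y_t-f(x_t)|$ that a learner can guarantee is written $\mathrm{opt}(F,m)$. We study the classes $F_q$ defined by $\|f'\|_q\le 1$. Throughout, $\log$ has base 2.

Long [9] proved that $\mathrm{opt}(F_q,m)=\Theta(\sqrt{\log m})$ for $q\ge2$. Using a lower bound from [8], he also showed that $\mathrm{opt}(F_2,m)=\frac12\sqrt{\log m}\pm O(1)$. For $q>2$ his upper and lower bounds differ by a factor of four.

We show that, for every $1<q<\infty$,
$$\mathrm{opt}(F_q,m)=\frac{\gamma_r}{2}\sqrt{\log m}+O\Big(\frac1{\sqrt{\log m}}\Big),\tag{1}$$
where $r=q/(q-1)$ and $\gamma_r$ is the $L^r$ norm of a standard normal variable. This formula fails at $q=\infty$, where instead
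$$\mathrm{opt}(F_\infty,m)=\sqrt{\frac{\log m+\frac12\log\log m}{2\pi}}+O\Big(\frac1{\sqrt{\log m}}\Big).\tag{2}$$
The extra term arises because a Lipschitz function is completely determined between two points joined by a chord of slope $\pm1$. The adversary can therefore concentrate its later inputs on a small part of the domain.

For $q=2$ we remove the error term altogether. We give the value for every $m$, and show that linear interpolation attains it. Table 1 compares these results with the best earlier bounds known to us.

| class | previous lower bound | previous upper bound | this paper |
|---|---|---|---|
| $F_q$, $1<q<2$ | $\frac12\sqrt{\lfloor\log m\rfloor}$ [8] | $O(\log m)$ [13] | (1) |
| $F_2$ | $\frac12\sqrt{\lfloor\log m\rfloor}$ [8] | $\frac12\sqrt{\log(m+2)}+1$ [9] | exact value |
| $F_q$, $2<q<\infty$ | $\frac18\sqrt{\lfloor\log(m+1)\rfloor}$ [9] | $\frac12\sqrt{\log(m+2)}+1$ [9] | (1) |
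| $F_\infty$ | $\frac18\sqrt{\lfloor\log(m+1)\rfloor}$ [9] | $\frac12\sqrt{\log(m+2)}+1$ [9] | (2) |

*Table 1: Bounds on $\mathrm{opt}(F_q,m)$. The entry from [13] follows by Hölder's inequality from the bound there on sums of $p$th powers of errors, with $p=1+1/\log m$.*

Later work on these classes has mostly treated sums of $p$th powers of errors over unboundedly many trials; see Geneson and Zhou [7] and Xie [13]. Geneson, Singh and Wang [6] consider the domain $\mathbf R$. Doron-Arad, Mehalel and Mossel [3] study Lipschitz classes in any dimension, and also give the order $\sqrt{\log m}$ in dimension one.

Our proofs borrow several ideas. The orthogonality in Section 2 restates the action identity of [8], and the clocks in Section 3 are a local version of the entropy argument of [9]. Deriving a learner by backward induction over random signs goes back to Cover [1] and was developed in [12]. Bounding the resulting expectation with a special function is Burkholder's method; see [5]. Gaussian constants like ours occur in the maximal variation of martingales with a fixed number of steps, studied by Mertens and Zamir [10] and, through duality, by De Meyer [2]. Here the adversary instead has a fixed number of nodes to distribute over a tree. The quantity in Lemma 13 is the sum of the linear Fourier coefficients of a decision tree, which O'Donnell and Servedio [11] studied for Boolean functions.

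## 2 Definitions

For $1<q\le\infty$, let $F_q$ be the set of absolutely continuous $f:[0,1]\to\mathbf R$ with $\|f'\|_q\le1$. For a deterministic algorithm $A$, set
$$L(A,F,m)=\sup_{f\in F,\ x_0,\dots,x_m}\ \sum_{t=1}^m|\hat y_t-f(x_t)|,\qquad \mathrm{opt}(F,m)=\inf_AL(A,F,m).$$
We write $r$ for the exponent conjugate to $q$, so that $r=1$ when $q=\infty$. The variable $Z$ is standard normal with density $\phi$, and $\gamma_r=(\mathbf E|Z|^r)^{1/r}$. The letters $c,C$ denote positive constants that may change from line to line. These, and the constants implicit in $O(\cdot)$, depend only on $q$.

The inputs seen so far cut the range between the smallest and the largest of them into open intervals, which we call *cells*. The algorithm LININT of [8] interpolates linearly on each cell, and outside this range predicts the value at the nearest input. Write $\bar y_t$ for its prediction. For $t\ge1$, define $h_t:[0,1]\to\mathbf R$ as follows.

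- If $x_t$ has been seen before, $h_t=0$.
- If $x_t$ lies outside the range of the earlier inputs, the trial is *outer* and creates a cell $J$. Then $h_t=\mathbf 1_J$ if $x_t$ is the right end of $J$, and $h_t=-\mathbf 1_J$ otherwise.
- Otherwise the trial is *inner*. It splits a cell $I$ into a left part of length $a|I|$ and a right part of length $b|I|$, where $a+b=1$. Then $h_t$ is $b$ on the left part, $-a$ on the right part, and $0$ elsewhere.

In all three cases,
$$f(x_t)-\bar y_t=\int_0^1f'h_t.\tag{3}$$
We have $\|h_t\|_2^2=|J|$ in an outer trial and $\|h_t\|_2^2=ab|I|$ in an inner trial. The $h_t$ are orthogonal. Indeed, in an outer trial all earlier $h_s$ vanish on $J$. In an inner trial they are constant on $I$, and $h_t$ has integral zero.

Our main results are the following.

**Theorem 1** *As $m\to\infty$, equation (1) holds for each $1<q<\infty$, and equation (2) holds for $q=\infty$.*

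**Theorem 2** *Define $W(1)=0$ and, for $n\ge1$,*
$$W(2n)=1+W(n),\qquad W(2n+1)=1+\frac{W(n)+W(n+1)}2+\frac{(W(n+1)-W(n))^2}{16}.$$
*Then, for every $m\ge1$,*
$$\mathrm{opt}(F_2,m)=L(\mathrm{LININT},F_2,m)=\tfrac12\sqrt{4+W(m)}.$$

The difference $W(m)-\log m$ is $0$ when $m=2^j$, and is $\frac{25}{16}-\log3<0$ when $m=3\cdot2^j$. Thus, at $q=2$, the error term in (1) cannot be replaced by $(c+o(1))/\sqrt{\log m}$ for any constant $c$.

Theorem 1 follows from Theorems 11 and 15, and Theorem 2 from Theorems 5 and 12.

## 3 The upper bounds

We start with $q=2$. For reals $u,v$, define
$$u\oplus v=\max_{0\le a\le1}\big[4a(1-a)+au+(1-a)v\big].$$
This operation is symmetric and nondecreasing in each argument. It equals $\max(u,v)$ if $|u-v|\ge4$. If $|u-v|\le4$, the maximum is at $a=\frac12+\frac{u-v}8$, and
$$u\oplus v=1+\frac{u+v}2+\frac{(u-v)^2}{16}.\tag{4}$$

**Lemma 3** *$W$ is increasing. For all $i,j\ge1$, $W(i)\oplus W(j)\le W(i+j)$. If $|i-j|\le1$, then $|W(i)-W(j)|\le1$ and equality holds.*

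**Proof:** See Appendix A. □

**Lemma 4** *The maximum of $\sum_{t=1}^m\|h_t\|_2^2$ over all input sequences is $1+W(m)/4$. It is attained by a sequence with $x_0=0$ and $x_1=1$.*

**Proof:** We claim that the inner trials that cut a cell of length $\ell$ into $n$ pieces contribute at most $\ell W(n)/4$, and that this can be attained. This is trivial for $n=1$. For $n>1$, suppose that the first split has proportions $a,b$, and that its two parts end up in $i$ and $j$ pieces. By induction and Lemma 3, the contribution is at most
$$\frac\ell4\big(4ab+aW(i)+bW(j)\big)\le\frac\ell4W(n).$$
Equality is attained with $i=\lfloor n/2\rfloor$, $j=\lceil n/2\rceil$ and $a=\frac12+\frac{W(i)-W(j)}8$.

The cells created in outer trials are disjoint, and each ends up in at most $m$ pieces. Such a cell $J$ contributes at most $|J|(1+W(m)/4)$, including the trial that creates it. Summing gives the upper bound. For equality, create the cell $(0,1)$ and cut it optimally into $m$ pieces. □

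**Theorem 5** *For $m\ge1$, $L(\mathrm{LININT},F_2,m)\le\frac12\sqrt{4+W(m)}$.*

**Proof:** By (3), the total error is $\int f'\sum_t\epsilon_th_t$ for suitable signs $\epsilon_t$. Apply the Cauchy–Schwarz inequality, orthogonality and Lemma 4. □

For other $q$, we add a correction to the prediction of LININT. The resulting algorithm uses $m$ and $q$, and we make no claim about its running time.

Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. An *input strategy* chooses $x_0$, and then chooses each $x_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

**Lemma 6** *$\mathrm{opt}(F_q,m)\le\sup\mathbf E\big\|\sum_{t=1}^m\epsilon_th_t\big\|_r$, where the supremum is over input strategies.*

**Proof:** For histories $H_t=(x_0,x_1,\epsilon_1,\dots,x_t,\epsilon_t)$, define $V_m(H_m)=\|\sum_t\epsilon_th_t\|_r$ and
$$V_{t-1}(H_{t-1})=\sup_x\tfrac12\big[V_t(H_{t-1},x,1)+V_t(H_{t-1},x,-1)\big].$$
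These values lie in $[0,m]$. Choosing a nearly optimal $x$ at each history shows that $V_0(x_0)$ is at most the supremum in the statement.

The learner maintains a history. Given $x_t$, it predicts $\hat y_t=\bar y_t+\delta_t$, where
$$\delta_t=\tfrac12\big[V_t(H_{t-1},x_t,1)-V_t(H_{t-1},x_t,-1)\big].$$
It then takes $\epsilon_t$ to be the sign of $f(x_t)-\hat y_t$, with $\epsilon_t=1$ in case of a tie. We have $V_t(H_t)\le V_{t-1}(H_{t-1})+\epsilon_t\delta_t$, so (3) gives
$$|f(x_t)-\hat y_t|=\epsilon_t\int f'h_t-\epsilon_t\delta_t\le\epsilon_t\int f'h_t+V_{t-1}(H_{t-1})-V_t(H_t).$$
The total error is thus at most $\int f'\sum_t\epsilon_th_t-V_m(H_m)+V_0(x_0)$. By Hölder's inequality, this is at most $V_0(x_0)$. □

To bound this expectation we use a potential function. For $a\in(0,1)$, put $b=1-a$ and $\lambda(a)=\min\{\log(1/a),4\}$. Let the random pair $(\xi,\Delta)$ take each of the two values $(\pm2b,\lambda(a))$ with probability $a/2$, and each of $(\pm2a,\lambda(b))$ with probability $b/2$. Define
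$$\mathcal L_ag(z,\tau)=\mathbf E\,g(z+\xi,\tau-\Delta)-g(z,\tau).$$
Fix an integer $N\ge\max(3,r)$, and let
$$\omega(y)=(1+y^2)^{-N},\qquad G(z,\tau)=\mathbf E|z+\sqrt\tau Z|.$$

**Lemma 7** *There are a constant $\tau_0\ge8$ and a function $u$ such that, for all real $z$,*

*(i) $|z|\le u(z,\tau)\le G(z,\tau)+C\tau^{-1/2}\omega(z/\sqrt\tau)$ whenever $\tau\ge\tau_0-4$;*

*(ii) $\mathcal L_au(z,\tau)\le0$ whenever $\tau\ge\tau_0$ and $0<a<1$.*

**Proof:** See Appendix B. □

Fix an input strategy and a number $K\ge\tau_0$. We give each cell a *clock*, and classify each trial with a new input as *early* or *late*.

- An outer trial is early, and its new cell has clock $K$.
- An inner trial in a cell with clock $\tau\ge\tau_0$ is early. The two parts get clocks $\tau-\lambda(a)$ and $\tau-\lambda(b)$.
- An inner trial in a cell with clock $\tau<\tau_0$ is late. Both parts keep the clock $\tau$.

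By induction, all clocks are at least $\tau_0-4$, and a cell with clock $\tau$ has length at most $2^{\tau-K}$. Put
$$Y=2\sum_{t\text{ early}}\epsilon_th_t,\qquad\widetilde Y=2\sum_{t\text{ late}}\epsilon_th_t.$$
We regard these as random variables by evaluating them at a uniform point of $[0,1]$, independent of the signs.

**Lemma 8** *For every real $s$,*
$$\mathbf E|Y-s|\le G(s,K)+CK^{-1/2}\omega(s/\sqrt K).\tag{5}$$
*Suppose further that $r>1$, and that $\Phi$ has a locally absolutely continuous derivative with $0\le\Phi''(s)\le C|s|^{r-2}$ almost everywhere. Then*
$$\mathbf E\,\Phi(Y)\le\mathbf E\,\Phi(\sqrt KZ)+O(K^{r/2-1}).\tag{6}$$

**Proof:** Let $u_0=\frac12[u(2-s,K)+u(-2-s,K)]$. By Lemma 7(i), $u_0\ge|s|$. After trial $t$, the partial sum defining $Y$ has a constant value $z_I$ on each cell $I$, and vanishes almost everywhere outside the cells. Writing $\tau_I$ for the clock of $I$, let
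$$P_t=\sum_I|I|\,u(z_I-s,\tau_I)+\Big(1-\sum_I|I|\Big)u_0.$$
Repeated inputs and late trials do not change this quantity. Given the past, its expected change in an outer trial is zero. In an early inner trial in $I$, its expected change is $|I|\,\mathcal L_au(z_I-s,\tau_I)\le0$. Hence
$$\mathbf E|Y-s|\le\mathbf EP_m\le P_0=u_0.$$
Now $G$ is even in $z$, and $G_{zz}(z,K)=2K^{-1/2}\phi(z/\sqrt K)$. So Lemma 7(i) and Taylor's theorem bound $u_0$ by the right side of (5).

For (6), use the identity
$$\Phi(z)=\Phi(0)+\Phi'(0)z+\tfrac12\int\big(|z-s|-|s|+z\,\mathrm{sgn}\,s\big)\Phi''(s)\,ds,$$
whose integrand is nonnegative. Both $Y$ and $\sqrt KZ$ have mean zero. Therefore (5) gives
$$\mathbf E\Phi(Y)-\mathbf E\Phi(\sqrt KZ)\le CK^{-1/2}\int|s|^{r-2}\omega(s/\sqrt K)\,ds=O(K^{r/2-1}).\qquad\square$$

**Lemma 9** *We have $\mathbf E\,e^{|\widetilde Y|/2}\le1+m2^{\tau_0-K}$. Also, $\mathbf E[g(Y)\widetilde Y]=0$ for every function $g$.*

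**Proof:** Fix the signs. Consider the maximal intervals $I$ among the cells that are split in late trials. They are disjoint and have length at most $2^{\tau_0-K}$, and $\widetilde Y$ vanishes outside them. On each of them, $Y$ is constant and $\widetilde Y$ has integral zero. This proves the second assertion.

Suppose that $n$ trials fall in $I$, and let $x$ lie in one of the $n+1$ final cells $J\subseteq I$. If trial $t$ shrinks the cell containing $x$ to a fraction $a$ of its length, then $|h_t(x)|=1-a\le\ln(1/a)$. Thus $e^{|\widetilde Y(x)|/2}\le|I|/|J|$, and so $\int_I(e^{|\widetilde Y|/2}-1)\le n|I|$. Summing over $I$ proves the first assertion. □

For $r>1$, write $R(z,w)=|z+w|^r-|z|^r-r|z|^{r-1}\mathrm{sgn}(z)\,w$. The next lemma deals with the singularity of the second derivative of $|z|^r$ when $r<2$.

**Lemma 10** *Let $1<r<2$. There are constants $C,M$ such that, for each $K\ge1$, some smooth function $\chi\ge0$ satisfies*

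*(i) $0\le(|z|^r+\chi(z))''\le C|z|^{r-2}$ for $z\ne0$;*

*(ii) $\mathbf E\chi(\sqrt KZ)\le CK^{r/2-1}$;*

*(iii) $R(z,w)\le\chi(z)+CK^{r/2-1}(1+|w|^M)$ for all $z,w$.*

**Proof:** See Appendix C. □

**Theorem 11** *The upper bounds in (1) and (2) hold.*

**Proof:** By Lemma 6 and Jensen's inequality, it suffices to bound $\frac12(\mathbf E|Y+\widetilde Y|^r)^{1/r}$ uniformly over input strategies. We may assume that $m$ is large.

For $q=\infty$, take $K=\log m+\frac12\log\log m$. Inequality (5) at $s=0$ gives $\mathbf E|Y|\le\sqrt{2K/\pi}+O(K^{-1/2})$. Lemma 9 gives $\mathbf E|\widetilde Y|\le2^{\tau_0+1}/\sqrt{\log m}$. Adding these and halving yields the bound in (2).

For $q<\infty$, take $K=\log m$. By Lemma 9, each moment of $\widetilde Y$ is $O(1)$, and
$$\mathbf E|Y+\widetilde Y|^r=\mathbf E|Y|^r+\mathbf ER(Y,\widetilde Y).$$
We claim that this is at most $\gamma_r^rK^{r/2}+O(K^{r/2-1})$.

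If $r\ge2$, then (6) gives this bound for $\mathbf E|Y|^r$. Taylor's theorem gives $R(z,w)\le C(|z|^{r-2}w^2+|w|^r)$, so $\mathbf ER(Y,\widetilde Y)=O(K^{r/2-1})$ by Hölder's inequality.

If $1<r<2$, let $\Phi(z)=|z|^r+\chi(z)$. Lemma 10 and (6) give
$$\mathbf E|Y+\widetilde Y|^r\le\mathbf E\Phi(Y)+O(K^{r/2-1})\le\gamma_r^rK^{r/2}+O(K^{r/2-1}).$$

This proves the claim, and taking $r$th roots yields the bound in (1). □

## 4 The lower bounds

**Theorem 12** *For $m\ge1$, $\mathrm{opt}(F_2,m)\ge\frac12\sqrt{4+W(m)}$.*

**Proof:** Take the maximizing inputs of Lemma 4, and let $\beta=\frac12\sqrt{4+W(m)}$, so that $\beta^2=\sum_t\|h_t\|_2^2$. For any signs $\epsilon_t$, the function $f$ with $f(0)=0$ and $f'=\beta^{-1}\sum_t\epsilon_th_t$ lies in $F_2$. By (3) and orthogonality,
$$f(x_t)=\bar y_t+\epsilon_t\|h_t\|_2^2/\beta.$$
By induction, the values revealed before trial $t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$. The adversary can therefore choose $\epsilon_t$ after seeing $\hat y_t$, and force an error of at least $\|h_t\|_2^2/\beta$. These errors sum to $\beta$. □

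For other $q$, the adversary fixes in advance the distribution of the slopes of the target, and decides only their positions on-line.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs with sum $S_k$. For $g:\{\pm1\}^k\to\mathbf R$ and a sign string $\sigma$ of length $|\sigma|\le k$, let $g(\sigma)$ be the average of $g$ over the extensions of $\sigma$ to length $k$. Call $\sigma$ *undecided* if $g$ is not constant on those extensions.

**Lemma 13** *Suppose that $\mathbf Eg=0$, that $\|g\|_q\le1$ under the uniform distribution, and that there are at most $m-1$ undecided strings. Then $\mathrm{opt}(F_q,m)\ge\frac12\mathbf E[gS_k]$.*

**Proof:** The adversary presents $x_0=0$ and $x_1=1$, answers $0$ both times, and labels the cell $(0,1)$ with the empty string. It maintains the property that a cell labelled $\sigma$ has length $2^{-|\sigma|}$ and chord slope $g(\sigma)$.

While some cell has an undecided label $\sigma$, the adversary presents its midpoint. Since $g(\sigma+)+g(\sigma-)=2g(\sigma)$, the labels $\sigma+$ and $\sigma-$ can be assigned to the two halves in either order. The two corresponding answers differ by $2^{-|\sigma|-1}|g(\sigma+)-g(\sigma-)|$. The adversary gives the one farther from the prediction, forcing an error of at least half this difference.

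Prefixes of undecided strings are undecided, so each undecided string is handled exactly once. Any remaining trials repeat $x_0$. The derivative of the final linear interpolant has the same distribution as $g$, so the interpolant belongs to $F_q$. Since $g(\sigma+)=g(\sigma-)$ whenever $\sigma$ is not undecided, the total error is at least
$$\sum_{j=1}^k\ \sum_{|\sigma|=j-1}2^{-j-1}\big(g(\sigma+)-g(\sigma-)\big)=\frac12\sum_{j=1}^k\mathbf E[g\sigma_j].\qquad\square$$

We also need a standard moment estimate, which we prove for completeness.

**Lemma 14** *For $r>1$, $\mathbf E|S_k|^r\ge\gamma_r^rk^{r/2}-O(k^{r/2-1})$.*

**Proof:** See Appendix D. □

**Theorem 15** *The lower bounds in (1) and (2) hold.*

**Proof:** For $q<\infty$, take $k=\lfloor\log m\rfloor$ and $g=\mathrm{sgn}(S_k)|S_k|^{r-1}/\|S_k\|_r^{r-1}$. Then $\mathbf Eg=0$ and $\|g\|_q=1$, and there are at most $2^k-1$ undecided strings. Lemmas 13 and 14 give
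$$\mathrm{opt}(F_q,m)\ge\tfrac12\|S_k\|_r\ge\tfrac12\gamma_r\sqrt{\log m}-O(1/\sqrt{\log m}).$$

For $q=\infty$, let $n$ be the largest integer with $\binom{2n}n\le m$. Take $k=2n-1$, and let $g=\mathrm{sgn}(S_k)$ be the majority function. A string is undecided exactly when it has fewer than $n$ signs of each kind. The number of such strings is
$$\sum_{0\le i,j<n}\binom{i+j}i=\binom{2n}n-1.$$
Also $\mathbf E[g\sigma_j]=\Pr(S_{2n-2}=0)$ for each $j$. Lemma 13 and Stirling's formula give
$$\mathrm{opt}(F_\infty,m)\ge\frac{2n-1}2\Pr(S_{2n-2}=0)=n\binom{2n}n4^{-n}=\sqrt{n/\pi}-O(n^{-1/2}).$$
Finally, $m=\Theta(4^n/\sqrt n)$, so $2n=\log m+\frac12\log\log m+O(1)$. This yields the bound in (2). □

## A Proof of Lemma 3

We first record an entropy inequality, which is used again in Appendix B. Let $a+b=1$, $d=a-b$ and $H(a)=a\log\frac1a+b\log\frac1b$. We have the power series $H(a)=1-\sum_{j\ge1}c_jd^{2j}$, where $c_j=1/(2j(2j-1)\ln2)$. Since $\sum_jc_j=1$ and $c_1\le3/4$,
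$$H(a)\ge1-\tfrac34d^2-\tfrac14d^4=4ab\,(1+d^2/4).\tag{7}$$

The proof of the lemma is an induction on binary expansions, in the manner of the analysis of bold play in [4]. It rests on an exchange inequality.

**Claim 16** *If $w_1\le w_2\le w_3\le w_4\le w_1+4$, then*
$$(w_1\oplus w_2)\oplus(w_3\oplus w_4)\le(w_1\oplus w_4)\oplus(w_2\oplus w_3).$$

**Proof:** By (4), each $w_i\oplus w_j$ lies in $[w_1+1,w_4+1]$, so (4) applies to every operation in the claim. Write
$$w_1=w-\alpha-\beta+\kappa,\quad w_2=w-\alpha+\beta-\kappa,\quad w_3=w+\alpha-\beta-\kappa,\quad w_4=w+\alpha+\beta+\kappa.$$
The inequalities $w_3\ge w_1$ and $w_4\ge w_2$ say that $\alpha\ge|\kappa|$. The left side of the claim is
$$2+w+\frac{\beta^2+\kappa^2}4+\frac{(\alpha+\beta\kappa/2)^2}4=2+w+\frac{\alpha^2+\beta^2+\kappa^2+\alpha\beta\kappa}4+\frac{\beta^2\kappa^2}{16}.$$
The right side is the same expression with $\alpha$ and $\kappa$ exchanged. It exceeds the left side by $\beta^2(\alpha^2-\kappa^2)/16\ge0$. □

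**Proof (of Lemma 3):** Let $d_n=W(n+1)-W(n)$. Then
$$d_1=1,\qquad d_{2n}=\frac{d_n}2+\frac{d_n^2}{16},\qquad d_{2n+1}=\frac{d_n}2-\frac{d_n^2}{16}.$$
Hence, for all $n\ge1$, we have $0<d_n\le1$, $d_{2n}\le\frac9{16}$ and $d_{2n+1}\le\frac7{16}$. So $W$ is increasing, and the assertions for $|i-j|\le1$ follow from (4).

Next we show that
$$\log n-0.087\le W(n)\le\log n.\tag{8}$$
The upper bound follows by induction from $W(n)=W(\lfloor n/2\rfloor)\oplus W(\lceil n/2\rceil)$, because (7) and concavity give
$$4ab+a\log i+b\log j\le a\log(i/a)+b\log(j/b)\le\log(i+j).$$
For the lower bound, let $\Lambda$ interpolate $\log$ linearly between consecutive powers of two. For $n\ge2$, $\Lambda(n)=1+\frac12[\Lambda(\lfloor n/2\rfloor)+\Lambda(\lceil n/2\rceil)]$, so $W\ge\Lambda$ by induction. Moreover,
$$\log n-\Lambda(n)\le\max_{0\le\theta\le1}\big(\log(1+\theta)-\theta\big)=0.08607\ldots.$$

We now prove $W(i)\oplus W(j)\le W(i+j)$ by induction on $i+j$. We may assume that $j\ge i+2$. Put $\delta=W(j)-W(i)$. If $\delta\ge4$, the left side is $W(j)$ and we are done. Otherwise it is $W(j)+(1-\delta/4)^2$, and there are three cases.

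*Case 1: $3\le\delta<4$.* By (8),
$$W(i+j)\ge\log\big(2^{W(i)}+2^{W(j)}\big)-0.087=W(j)+\log(1+2^{-\delta})-0.087.$$
On $[3,4]$, the function $\log(1+2^{-\delta})-(1-\delta/4)^2$ has second derivative at most $(\ln2-1)/8<0$. Its values at the endpoints are $0.1074\ldots$ and $0.0874\ldots$. It therefore exceeds $0.087$ throughout, as required.

*Case 2: $\delta<3$ and $i=1$.* Since $W(8)=3$, we have $3\le j\le7$, and we need $d_j\ge(1-W(j)/4)^2$. For $j=3$ this reads $\frac7{16}\ge(\frac{39}{64})^2$. For $j=4,5$ we have $d_j\ge\frac9{32}-\frac{81}{4096}>\frac14$ and $W(j)\ge2$. For $j=6,7$ we have $d_j\ge(\frac7{16})^2>(\frac38)^2$ and $W(j)>\frac52$.

*Case 3: $\delta<3$ and $i\ge2$.* Let $n_1\le n_2\le n_3\le n_4$ be $\lfloor i/2\rfloor,\lceil i/2\rceil,\lfloor j/2\rfloor,\lceil j/2\rceil$, and let $w_k=W(n_k)$. Then
$$w_4-w_1=W(2n_4)-W(2n_1)\le\delta+\tfrac7{16}+\tfrac9{16}<4.$$
The integers $n_1+n_4$ and $n_2+n_3$ differ by at most one and sum to $i+j$. By the induction hypothesis, the monotonicity of $\oplus$ and Claim 16,
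$$\begin{aligned}W(i+j)&=W(n_1+n_4)\oplus W(n_2+n_3)\ge(w_1\oplus w_4)\oplus(w_2\oplus w_3)\\&\ge(w_1\oplus w_2)\oplus(w_3\oplus w_4)=W(i)\oplus W(j).\qquad\square\end{aligned}$$

## B Proof of Lemma 7

All estimates in this appendix are uniform in $a$ and $z$.

*Moments of a step.* Let $d=a-b$, $v=\mathbf E\xi^2=4ab$, $\mu=\mathbf E\Delta$ and $D=\mu-v$. We claim that
$$vd^2/4\le D\le2v,\qquad \mathbf E\xi^4,\ \mathbf E\xi^2\Delta,\ \mathbf E\Delta^2=v+O(D).\tag{9}$$
By symmetry, assume $a\le\frac12$. If $a\ge\frac1{16}$, then $\mu=H(a)$, and the lower bound on $D$ is (7). Otherwise $\mu=4a+b\log(1/b)\ge v+ab=\frac54v$. In both cases, $\mu\le4a+a/\ln2\le3v$.

Since $|\xi|\le2$ and $0\le\Delta\le4$, each of the three moments in (9), divided by $v$, is a bounded function of $d\in(-1,1)$. This function is even, is smooth near $0$, and equals $1$ at $0$. So it is $1+O(d^2)$, which proves (9).

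*The function.* Write $y=z/\sqrt\tau$, $\omega=\omega(y)$ and $p=\tau^{-1/2}\phi(y)$. Then $G_{zz}=2p$, $G_\tau=p$ and $p_\tau=p_{zz}/2$. Define
$$u=G+Q+B,\qquad Q=-\frac\tau6p_{zz}=\frac{(1-y^2)\phi(y)}{6\sqrt\tau},\qquad B=\frac{\omega(y)-c_0\phi(y)}\tau.$$
Here $Q$ is the Edgeworth correction for the simple random walk, and $B$ will absorb the remainders. Differentiation gives
$$Q_\tau-\tfrac12Q_{zz}=-\tfrac16p_{zz},\qquad B_\tau-\tfrac12B_{zz}=\tau^{-2}\Big(-\omega-\tfrac y2\omega'-\tfrac12\omega''+\tfrac{c_0}2\phi\Big).$$
As $|y|\to\infty$, the ratio $(-\omega-\frac y2\omega'-\frac12\omega'')/\omega$ tends to $N-1\ge2$. We can therefore fix $c_0>0$ so large that, everywhere,
$$B_\tau-\tfrac12B_{zz}\ge\tau^{-2}\omega.\tag{10}$$

*Taylor expansions.* Say that $g$ has *order* $\alpha$ if $\tau^\alpha g$ is a linear combination of functions $y^i\phi(y)$ and of functions $y^i(1+y^2)^{-j}$ with $0\le i\le2j-2N$. In that case $g_z$ has order $\alpha+\frac12$ and $g_\tau$ has order $\alpha+1$. Also, if $\tau\ge8$, then $g=O(\tau^{-\alpha}\omega)$ throughout $[z-2,z+2]\times[\tau-4,\tau]$. The functions $p$ and $Q$ have order $\frac12$, and $B$ has order $1$.

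To expand $\mathcal L_ag$, we apply Taylor's theorem first in $\tau$ and then in $z$. Terms with odd powers of $\xi$ vanish on averaging over its sign. Each nonconstant monomial in $\xi^2$ and $\Delta$ has expectation $O(v)$. For $g$ of order $\alpha$, this gives
$$\mathcal L_ag=-\mu\big(g_\tau-\tfrac12g_{zz}\big)-\tfrac D2g_{zz}+O(v\tau^{-\alpha-2}\omega),\tag{11}$$
where the remainder comes from $g_{zzzz}$, $g_{zz\tau}$ and $g_{\tau\tau}$.

For $G$ we expand one order further. The remainder then involves $\partial_z^6G$, $\partial_z^4\partial_\tau G$, $\partial_z^2\partial_\tau^2G$ and $\partial_\tau^3G$. All of these are multiples of $p_{zzzz}$, which has order $\frac52$. Using (9),
$$\begin{aligned}\mathcal L_aG&=(v-\mu)p+\Big(\frac{\mathbf E\xi^4}{12}-\frac{\mathbf E\xi^2\Delta}2+\frac{\mathbf E\Delta^2}4\Big)p_{zz}+O(v\tau^{-5/2}\omega)\\&=-Dp-\tfrac\mu6p_{zz}+O(D|p_{zz}|)+O(v\tau^{-5/2}\omega).\end{aligned}\tag{12}$$

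*Proof of (ii).* Add (12) to the two instances of (11) for $Q$ and $B$. The terms $\mp\frac\mu6p_{zz}$ cancel. Each of $|p_{zz}|$, $|Q_{zz}|$ and $-B_{zz}$ is at most $C\tau^{-1}(1+y^4)p$. For the last of these, we use that $\omega''(y)\ge0$ when $|y|\ge1$. Together with (10) and $\mu\ge v$, this gives
$$\mathcal L_au\le Dp\Big(\frac{C(1+y^4)}\tau-1\Big)-v\tau^{-2}\omega+Cv\tau^{-5/2}\omega.$$
Since $x-1\le x^2/4$ for all $x$, and $0\le D\le2v$, the first term is at most $Cv\tau^{-2}(1+y^4)^2p\le Cv\tau^{-5/2}\omega$. Thus
$$\mathcal L_au\le v\tau^{-2}\omega\,(C\tau^{-1/2}-1),$$
which is nonpositive for all sufficiently large $\tau$.

*Proof of (i).* The upper bound is immediate from the orders of $Q$ and $B$. For the lower bound, write $G-|z|=\sqrt\tau\,\psi(y)$, where
$$\psi(y)=2\int_0^\infty s\,\phi(|y|+s)\,ds\ge\frac{c\,\phi(y)}{1+y^2}.$$
The inequality follows by keeping only $s\le1/(1+|y|)$. By the arithmetic–geometric mean inequality,
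$$\sqrt\tau\,\psi+\omega/\tau\ge2\tau^{-1/4}\sqrt{\psi\omega}\ge c\,\tau^{-1/4}(1+y^2)\phi(y).$$
The remaining terms of $u-|z|$ are $Q-c_0\phi/\tau\ge-C\tau^{-1/2}(1+y^2)\phi(y)$. Hence $u\ge|z|$ for all sufficiently large $\tau$. Taking $\tau_0$ large enough gives both (i) and (ii). □

## C Proof of Lemma 10

If $|w|\le|z|/2$, Taylor's theorem gives $R(z,w)\le C|z|^{r-2}w^2$. Otherwise, bounding each term separately gives $R(z,w)\le C|w|^r$. Since $r<2$, it follows in both cases that
$$R(z,w)\le C\min\{|w|^r,\ |z|^{r-2}w^2\}.\tag{13}$$

Let $\theta=(3-r)/2$ and $\beta=(r-1)/2$, so that $\theta<1$ and $\theta=(2-r)+\beta$. Define $\rho\ge1$ by $\rho^{r+\theta}=K^{\beta/2}$. For a constant $\eta>0$, put
$$\chi(z)=\frac{\eta\,\rho^{r+\theta}}{(\rho^2+z^2)^{\theta/2}}=\eta K^{r/2-1}\Big(\frac K{\rho^2+z^2}\Big)^{\theta/2}.$$
Then
$$|\chi''(z)|\le C\eta\,\rho^{r+\theta}(\rho^2+z^2)^{-\theta/2-1}\le C\eta|z|^{r-2}.$$
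Fixing $\eta$ small enough in terms of $r$ gives (i). Part (ii) holds because $\mathbf E\chi(\sqrt KZ)\le\eta K^{r/2-1}\mathbf E|Z|^{-\theta}$ and $\theta<1$.

For (iii), choose $M\ge2\theta/\beta$, depending only on $r$, so large that $\rho^{r-M}\le K^{r/2-1}$. Suppose first that $|z|\ge\rho$. By (13) and Young's inequality with exponents $\theta/(2-r)$ and $\theta/\beta$,
$$R(z,w)\le CK^{r/2-1}\Big(\frac{\sqrt K}{|z|}\Big)^{2-r}w^2\le K^{r/2-1}\Big[\frac\eta2\Big(\frac{\sqrt K}{|z|}\Big)^\theta+C|w|^{2\theta/\beta}\Big].$$
This is at most $\chi(z)+CK^{r/2-1}(1+|w|^M)$. If instead $|z|<\rho$, then $\chi(z)\ge\eta\rho^r/2$, and Young's inequality gives
$$R(z,w)\le C|w|^r\le\tfrac\eta2\rho^r+C\rho^{r-M}|w|^M\le\chi(z)+CK^{r/2-1}|w|^M.\qquad\square$$

## D Proof of Lemma 14

Let $p_k$ be the density of $\sqrt kZ$, and let $j$ range over the integers with the parity of $k$. For $|j|\le k/2$, Stirling's formula gives $\Pr(S_k=j)=2p_k(j)\exp(O(1/k+j^4/k^3))$. Hence
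$$\Pr(S_k=j)\ge2p_k(j)\big(1-C/k-Cj^4/k^3\big).\tag{14}$$
Taking $C\ge16$ makes the right side nonpositive for $|j|>k/2$, so (14) holds for every $j$.

For fixed $s>1$, the function $F(x)=|x|^sp_k(x)$ has an absolutely continuous derivative, and scaling shows that $\int|F''|=O(k^{s/2-1})$. The midpoint rule gives
$$\Big|2F(j)-\int_{j-1}^{j+1}F\Big|\le\frac12\int_{j-1}^{j+1}|F''|.$$
Summing over $j$,
$$\sum_j2|j|^sp_k(j)=\gamma_s^sk^{s/2}+O(k^{s/2-1}).\tag{15}$$
Multiply (14) by $|j|^r$, sum over $j$, and apply (15) with $s=r$ and with $s=r+4$. This gives $\mathbf E|S_k|^r\ge\gamma_r^rk^{r/2}-O(k^{r/2-1})$. □
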